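# The two phase method on random instances: polynomial running time for the multi-objective assignment problem with Gaussian costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an average-case analysis of the two phase method for a fixed number $p\geqq 2$ of objectives with independent standard Gaussian coefficients. We consider the version in which Phase 2 ranks weighted sums and always assigns a local upper bound to its nearest facet.

For the $n\times n$ assignment problem we prove that, with probability tending to one, the method finds all nondominated points with polynomially many arithmetic operations. Moreover, every fractional assignment can be rounded with a loss of $O(\log n/\sqrt n)$ in each objective, and the number of nondominated points is $n^{3(p-1)/2}$ up to logarithmic factors.

For an arbitrary feasible set in $\{0,1\}^m$ the method ranks at most $\exp(O(\sqrt m\log^{3/2}m))$ solutions with high probability. For $p=2$ there are feasible sets on which it ranks $\exp(\Omega(\sqrt m))$ solutions with probability bounded away from zero.

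*Keywords:* Multi-objective combinatorial optimization; Two phase method; Assignment problem; Ranking; Average-case analysis

## 1. Introduction

The two phase method of Ulungu and Teghem [1] solves a multi-objective combinatorial problem with algorithms for its single objective version. Phase 1 finds the supported solutions by means of weighted sums. Phase 2 looks for the nonsupported ones, for instance by ranking the solutions of weighted sums [2].

Przybylski, Gandibleux and Ehrgott [3] extended the method to more than two objectives. They describe the search area by a set of points, now called local upper bounds [4], and explore the slimmest band between such a point and a facet of the convex hull of the outcome set. On random assignment problems with three objectives this was faster than general methods by orders of magnitude.

There is no evident reason for this behaviour. All solutions in a band have to be ranked, whether they are efficient or not, and there can be exponentially many even if the nondominated set is small. In this paper we bound their number for programmes

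$$\min\{z(x)=Cx : x\in X\},\tag{MOIP}$$

where $X\subset\{0,1\}^m$ is nonempty, $p\geqq2$ is fixed, and $C\in\mathbb R^{p\times m}$ is *Gaussian*, i.e. has independent $N(0,1)$ entries. For the assignment problem, $X$ is the set of $n\times n$ permutation matrices and $m=n^2$.

We write $Y=CX$ for the outcome set and $Y_N$ for its nondominated points. For vectors, $\leqq$ and $<$ are understood componentwise, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1=(1,\dots,1)$. The letters $c$ and $K$ denote small and large positive constants, which may change from line to line. A statement holds *with high probability* (w.h.p.) if, for every $A$, its constants can be chosen so that it fails with probability at most $m^{-A}$ for all large $m$. Constants may depend on $p$ and $A$, but not on $X$.

Our results concern the version of the method stated as Algorithm 1 in Section 2.

**Theorem 1.** *Consider the $n\times n$ assignment problem with a Gaussian cost matrix $C$.*

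(i) *W.h.p., for every $\bar y\in\operatorname{conv}Y$ there is $y\in Y$ with $y<\bar y+K\frac{\log n}{\sqrt n}\mathbf 1$.*

(ii) *W.h.p., Algorithm 1 computes $Y_N$ with at most $n^K$ arithmetic operations.*

(iii) *With probability tending to one,*
$$n^{3(p-1)/2}(\log n)^{-K}\leqq|Y_N|\leqq n^{3(p-1)/2}(\log n)^{K}.$$

Thus the loss in rounding a fractional assignment tends to zero, although a single cost coefficient is of order one. Since $Y_N$ contains an optimum of every feasible problem with budget constraints on $p-1$ of the objectives, (ii) also solves these problems for all budgets at once.

Part (ii) is not a consequence of randomness alone, as the next theorem shows.

**Theorem 2.** *Let $C$ be Gaussian.*

(i) *For every $X\subset\{0,1\}^m$, Algorithm 1 ranks at most $\exp(K\sqrt m\log^{3/2}m)$ solutions w.h.p.*

(ii) *For $p=2$ and all large $m$ there is an $X$ on which it ranks at least $2^{\lfloor\sqrt m/10\rfloor}$ solutions with probability at least $c$. This remains true for any other choice of nonnegative weight vectors.*

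The number of nondominated points has been studied in smoothed analysis [5–8]. For coefficients with bounded support and density, and arbitrary $X$, its expectation is $O(m^{2(p-1)})$ [7,8]. This is $O(n^{4(p-1)})$ for assignments. Lower bounds for other feasible sets are given in [9]. To our knowledge the exponent was not known for the assignment problem.

Smoothed polynomial algorithms can be derived from pseudo-polynomial algorithms for the exact version of a problem [6,10], which for matchings are algebraic. The point of Theorem 1(ii) is therefore that ranking suffices. For one random budget constraint, Frieze and Tkocz [11] use Lagrangian duality to obtain asymptotically optimal assignments. Combining a small integrality gap with a count of near-optimal solutions is the approach of Dey, Dubey and Molinaro [12] to random packing problems. There the gap is closed by changing individual variables, which the assignment constraints do not allow.

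Our substitute is Theorem 3, a density theorem for Gaussian images of arbitrary sets of binary vectors. The case of the full cube is the random subset sum problem [13,14], and the analogue for convex hulls is Milman's form of Dvoretzky's theorem [15].

For the assignment problem we condition on an optimal basis, as in Dyer, Frieze and McDiarmid [16]. A change of variables to dual potentials with a matrix-tree factor is used by Mordant [17] to prove a central limit theorem for uniform costs. The scales of near-optimal assignments in Section 6 agree with predictions from statistical physics [18,19].

Section 2 states the algorithm and reduces its analysis to a geometric condition. Section 3 gives a criterion for that condition, and Section 4 derives Theorem 2. Sections 5 and 6 describe the reduced costs and the bands of the assignment problem. Theorem 1 is proved in Section 7.

## 2. The search area and its exploration by bands

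**Definition 1.** Let $\lambda\in\mathbb R^p$ be a unit vector. The *depth* of $y\in\mathbb R^p$ is $\delta_\lambda(y)=\lambda^Ty-\min_{x\in X}\lambda^Tz(x)$. The *band* of depth $t$ is $B_\lambda(t)=\{x\in X:\delta_\lambda(z(x))\leqq t\}$.

Let $H$ be the set of inner unit normals of the facets of $\mathcal P=\operatorname{conv}Y+\mathbb R^p_{\geqq}$. These vectors are nonnegative, and $|H|\leqq(|Y_N|+p)^p$.

Fix $y^{\max}$ with $y<y^{\max}$ for all $y\in Y$. For $U\subset Y$, the set $D(U)$ of *local upper bounds* consists of the maximal points $u\leqq y^{\max}$ such that no $y\in U$ satisfies $y<u$ [3,4]. Each entry of such a point is an entry of $y^{\max}$ or of a point of $U$. Hence $D(U)$ can be computed in time polynomial in $|U|$.

**Algorithm 1** procedure `twoPhase`

```
Parameters ↓ : the cost matrix C
Parameters ↑ : the set U = Y_N

--| Phase 1
compute the set U of nondominated extreme points and the set H
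for all λ in H do
   initialize a ranking of X by λ^T z(x);  t_λ ← 0
end for
--| Phase 2; t_λ is the depth of the next solution in the ranking for λ
while some u in D(U) has δ_λ(u) > t_λ for all λ in H do
   choose λ in H minimizing δ_λ(u)               --| the slimmest band
   take the next solution x from the ranking for λ
   U ← nondominated points of U ∪ {z(x)}
   update D(U) and t_λ                           --| t_λ = ∞ if none is left
end while
```

Algorithm 1 differs from the procedure in [3] in two respects. It uses the unbounded facets of $\mathcal P$ as well, so that the nadir point is not needed. It also chooses the nearest facet again after every update, whereas [3] keeps one hyperplane throughout an exploration.

For fixed $p$, Phase 1 needs a number of weighted sum problems and other operations that is polynomial in $m$ and the number of extreme points [20]. Ranking one solution needs at most $m$ single objective problems with fixed variables [21], and $O(n^3)$ operations for assignments [22].

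**Definition 2.** A number $T\geqq0$ is *sufficient* for a nonnegative unit vector $\lambda$ if, for every $q\in\operatorname{conv}Y$ with $\delta_\lambda(q)=0$, there is $y\in Y$ with $y<q+T\lambda$.

**Proposition 1.** *Algorithm 1 returns $Y_N$. If $T$ is sufficient for $\lambda\in H$, all solutions taken from the ranking for $\lambda$ belong to $B_\lambda(T)$.*

**Proof.** Suppose that $y\in Y_N\setminus U$ at termination. For small $\varepsilon>0$ no point of $U$ is strictly below $y+\varepsilon\mathbf 1$. Thus $y<u$ for some $u\in D(U)$. For some $\lambda\in H$ we then have $\delta_\lambda(y)<\delta_\lambda(u)\leqq t_\lambda$, so $y$ has been ranked, a contradiction.

Suppose now that $u$ and $\lambda$ are chosen while $t_\lambda>T$, and put $d=\delta_\lambda(u)>T$. For every $\mu\in H$,
$$\delta_\mu(u-d\lambda)=\delta_\mu(u)-d\,\mu^T\lambda\geqq0 .$$
Hence $u-d\lambda$ lies in $\mathcal P$ and has depth zero for $\lambda$. So $q\leqq u-d\lambda$ for some $q\in\operatorname{conv}Y$ with $\delta_\lambda(q)=0$.

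There is $y\in Y$ with $y<q+T\lambda\leqq u$. Since $\delta_\lambda(y)<T$, this point has been ranked. Therefore $U$ contains a point $y'\leqq y<u$, which contradicts $u\in D(U)$. □

## 3. Feasible points in a band

To find a sufficient depth we need feasible points close to prescribed targets. The *Gaussian width* of a finite set $S\subset\mathbb R^m$ is $w(S)=\mathbb E\max_{x\in S}\xi^Tx$, where $\xi$ is a standard Gaussian vector. It is invariant under translation of $S$.

**Theorem 3.** *For every $d\geqq1$ there are $c,\omega_0>0$ with the following property. Let $S\subset\{0,1\}^m$, $x^0\in\{0,1\}^m$ and $R>0$ satisfy $\|x-x^0\|\leqq R$ for all $x\in S$, and $w(S)\geqq\omega R$ with $\omega\geqq\omega_0$. Let $G\in\mathbb R^{d\times m}$ be Gaussian. Then, with probability at least $1-e^{-c\omega^2}$, every $b\in\mathbb R^d$ with $\|b\|\leqq c\omega R$ is within distance $Re^{-c\omega^2}$ of $G(x-x^0)$ for some $x\in S$.*

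**Proof.** We may assume $w(S)=\omega R$. Let $V=\{((x-x^0)/R,1):x\in S\}\subset\mathbb R^{m+1}$, so that $w(V)=\omega$. Because the vectors are binary,
$$1\leqq\|a\|^2\leqq2\quad\text{and}\quad0\leqq a^Tv\leqq\|a\|^2\qquad\text{for all }a,v\in V.\tag{1}$$
Let $M\in\mathbb R^{d\times(m+1)}$ be Gaussian and $0<\varepsilon\leqq1$. We first prove
$$\Pr\Big(\min_{v\in V}\|Mv\|>\varepsilon\Big)\leqq K(\omega/\varepsilon)^d e^{-\omega^2/128}.\tag{2}$$
The idea is to map this event injectively to a set on which the Gaussian density is much larger.

Take an independent standard Gaussian $\xi\in\mathbb R^{m+1}$ and define
$$F_j(v)=\xi^Tv-2^j\|Mv\|,\qquad F_j=\max_{v\in V}F_j(v).$$
Let $J$ be the least integer with $2^J\varepsilon\geqq2\omega$.

By Gaussian concentration, $\max_v\xi^Tv$ lies in $[3\omega/4,2\omega]$ except with probability $2e^{-\omega^2/64}$. Its maximizer is independent of $M$, so it satisfies $\|Mv\|\leqq\omega/4$ except with probability $Ke^{-\omega^2/128}$. It therefore suffices to bound the probability of the event
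$$E=\{F_J\leqq0,\ F_0\geqq\omega/2\}.$$

For $0\leqq j<J$ we define a map $T_j$ on the pairs $(M,\xi)$. If $F_j<\omega/4$, it changes nothing, and we put $s_j=0$. Otherwise let $a$ be the first maximizer of $F_j(\cdot)$ in a fixed order of $V$. Put $s_j=2^{j-1}\|Ma\|$ and
$$T_j(M,\xi)=\Big(M-\frac{Maa^T}{2\|a\|^2},\ \xi-\frac{s_j\,a}{\|a\|^2}\Big).$$
Let $v\in V$ and $\alpha=a^Tv/\|a\|^2\in[0,1]$. The map lowers $\xi^Tv$ by $\alpha s_j$ and changes $\|Mv\|$ by at most $\alpha s_j2^{-j}$. This has three consequences.

- No value $F_j(v)$ increases, and $F_j(a)$ is unchanged. So $F_j$ and $a$ can be read from the image, and $T_j$ is injective. Where it is not the identity, its Jacobian is $2^{-d}$ almost everywhere.
- $F_0$ decreases by at most $2s_j$.
- The Frobenius norm of $M$ does not increase. Since $\xi^Ta\geqq\omega/4+2s_j$, the value $\|\xi\|^2$ decreases by $(2s_j\xi^Ta-s_j^2)/\|a\|^2\geqq\omega s_j/4$.

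Apply $T_{J-1},\dots,T_0$, in this order, to a point of $E$. Let $f_j$ be the maximum of $\omega/4$ and the value of $F_j$ just before, or equivalently just after, step $j$. Put $f_J=\omega/4$. Just before step $j$ the maximizer satisfies $F_j(a)=F_{j+1}(a)+2^j\|Ma\|$, and hence $f_j\leqq f_{j+1}+2s_j$.

The final value of $F_0$ is therefore at most $\omega/4+2\sum_js_j$. It is also at least $\omega/2-2\sum_js_j$. Thus $\sum_js_j\geqq\omega/16$, and the squared norm of $(M,\xi)$ has decreased by at least $\omega^2/64$.

The composed map is injective, has Jacobian at least $2^{-dJ}$, and multiplies the Gaussian density on $E$ by at least $e^{\omega^2/128}$. Its image has probability at most one, so $\Pr(E)\leqq2^{dJ}e^{-\omega^2/128}$. This proves (2).

Finally write $M=(G,-b')$, so that $Mv=G(x-x^0)/R-b'$. Suppose that some $b$ with $\|b\|\leqq c\omega R$ is farther than $2\varepsilon R$ from all $G(x-x^0)$. Then the event in (2) occurs whenever $\|b'-b/R\|\leqq\varepsilon$. Given $G$, this has probability at least $K^{-1}\varepsilon^de^{-(c\omega+1)^2/2}$. Hence such a $b$ exists with probability at most
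$$K\omega^d\varepsilon^{-2d}e^{(c\omega+1)^2/2-\omega^2/128}.$$
Take $\varepsilon=e^{-c\omega^2}/2$ with $c$ small and $\omega_0$ large. □

The normals in $H$ depend on $C$, so we pass to a net. Fix an $m^{-6}$-net $\mathcal N$ of the unit sphere of $\mathbb R^p$ of size $O(m^{6p})$. W.h.p.,
$$\text{the Euclidean norms of the columns of }C\text{ sum to at most }m^2.\tag{3}$$
Then $\|y\|\leqq m^2$ on $\operatorname{conv}Y$, and
$$B_\lambda(t)\subset B_\nu(t+2m^{-4})\qquad\text{if }\|\lambda-\nu\|\leqq m^{-6}.\tag{4}$$

**Proposition 2.** *For all $A,K_0$ there is $\Gamma$ such that the following holds for large $m$. Fix $\nu\in\mathcal N$, condition on $g=C^T\nu$, and let $x^0$ minimize $g^Tx$ over $X$. Let $t$, $R\in[1,m]$ and $S\subset B_\nu(t)$ depend only on $g$, and suppose that*

(a) *$|B_\nu(m^{-3})|\leqq m^{K_0}$, and $\|x-x^0\|\leqq K_0R$ on $B_\nu(m^{-3})$;*

(b) *$\|x-x^0\|\leqq R$ on $S$, and $w(S)\geqq\Gamma R\sqrt{\log m}$.*

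*Then, except with conditional probability $m^{-A}$, condition (3) implies that $t+m^{-2}$ is sufficient for every nonnegative unit vector $\lambda$ with $\|\lambda-\nu\|\leqq m^{-6}$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto $\nu^\perp$. In an orthonormal basis of $\nu^\perp$, the matrix $G=\Pi C$ is Gaussian and independent of $g$.

By (a) and a union bound, $\|G(x-x^0)\|\leqq r_0:=KR\sqrt{\log m}$ on $B_\nu(m^{-3})$. By Theorem 3 with $\Gamma$ large, every $b\in\nu^\perp$ with $\|b\|\leqq r_0+1$ is within $m^{-4}$ of $G(x-x^0)$ for some $x\in S$. The constants can be chosen so that these statements fail with total probability at most $m^{-A}$.

Let $q\in\operatorname{conv}Y$ with $\delta_\lambda(q)=0$. By (4), $q$ is a convex combination of outcomes of solutions in $B_\nu(m^{-3})$. Therefore $q'=q-m^{-3}\mathbf 1$ satisfies $\|\Pi(q'-z(x^0))\|\leqq r_0+1$. So there is $x\in S$ with
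$$z(x)=q'+s\nu+e,\qquad\|e\|\leqq m^{-4},\qquad s=\delta_\nu(z(x))-\delta_\nu(q')\leqq t+m^{-2}.$$
Since $|s|\leqq2m^2+1$, replacing $\nu$ by $\lambda$ increases the error $e$ to at most $4m^{-4}<m^{-3}$. Hence $z(x)<q+s\lambda\leqq q+(t+m^{-2})\lambda$. □

## 4. Arbitrary binary programmes

We use the following change of measure here and in Section 7. It is related to Vitale's treatment of the Wills functional [23].

**Lemma 1.** *Let $g\in\mathbb R^m$ be standard Gaussian. For each $x$ in a finite set let $E_x\subset\mathbb R^m$ be measurable and let $a_x\in\mathbb R^m$ satisfy $\|a_x\|^2\leqq2$. Suppose that no point belongs to more than $N$ of the sets $E_x$. Then the expected number of $x$ with $g-a_x\in E_x$ and $|g^Ta_x|\leqq3$ is at most $e^4N$.*

**Proof.** The density at $g$ is $\exp(-g^Ta_x+\|a_x\|^2/2)\leqq e^4$ times the density at $g-a_x$. The expectation is thus at most $e^4\sum_x\Pr(g\in E_x)$. □

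**Proof of Theorem 2(i).** Fix $\nu\in\mathcal N$ and put $g=C^T\nu$. For $N\leqq|X|$ let $t_N$ be the depth of the $N$th best solution.

Let $E_x$ be the set of cost vectors for which fewer than $N$ other solutions are at least as good as $x$. Put $a_x=3m^{-2}(2x-\mathbf 1)$. Then
$$(g-a_x)^T(x'-x)=g^T(x'-x)+3m^{-2}\|x'-x\|^2 .$$
So $g-a_x\in E_x$ for every $x\in B_\nu(t_N+2m^{-2})$. Also (3) implies $|g^Ta_x|\leqq3$. By Lemma 1 and Markov's inequality, w.h.p.
$$|B_\nu(t_N+2m^{-2})|\leqq m^KN.\tag{5}$$
The case $N=1$ gives condition (a) of Proposition 2 with $R=\sqrt m$. Let $\Gamma$ be the resulting constant, and put $k=\lceil3\Gamma\sqrt{m\log m}\,\rceil$ and $N=(m+1)^k$. If $|X|<N$ there is nothing to prove. Otherwise let $S$ consist of the $N$ best solutions.

Since $|S|>\sum_{i<k}\binom mi$, the Sauer–Shelah lemma [24] gives $k$ coordinates on which $S$ takes all $2^k$ values. Choose $x\in S$ as a function of the entries of $\xi$ in these coordinates, with $x_i=1$ exactly where $\xi_i>0$. The other coordinates contribute zero in expectation. So $w(S)\geqq k/\sqrt{2\pi}$, which is condition (b).

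Take a union bound over $\mathcal N$. By Propositions 1 and 2, (4) and (5), each ranking stays within one of $|\mathcal N|$ bands of size at most $m^KN$. These bands contain all efficient solutions, so $|H|\leqq(m^KN)^p$. The bound follows. □

The following example proves Theorem 2(ii).

**Example 1.** Let $p=2$ and $k=\lfloor\sqrt m/10\rfloor$. Let $X$ consist of the binary vectors whose first $m-k$ entries are equal. Let $Y_0$ and $Y_1$ be the outcomes of the solutions in which these entries are 0 and 1, respectively.

With probability bounded away from zero, the first $m-k$ columns of $C$ sum to $(a,-b)$ with $a,b\geqq10k$, and in each row the absolute values of the last $k$ entries sum to at most $k$. Then $Y_0$ and $Y_1$ are within $k$ of $(0,0)$ and $(a,-b)$ in each coordinate.

No feasible point is strictly below $u=(a-k,-k)$, so $u$ is always weakly below a local upper bound. At termination we therefore have $\delta_\lambda(u)\leqq t_\lambda$ for one of the weight vectors $\lambda$. If $\lambda_1\geqq\lambda_2$, every $y\in Y_0$ satisfies
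$$\lambda^T(u-y)\geqq8k\lambda_1-2k\lambda_2>0.$$
Otherwise the symmetric inequality holds on $Y_1$. In both cases at least $2^k$ solutions have been ranked.

## 5. Reduced costs of the assignment problem

In Sections 5 and 6 we study a single weighted sum, i.e. an $n\times n$ Gaussian matrix $g$. Put $\ell=\sqrt{\log n}$. Let $f$ and $\Phi$ be the standard normal density and distribution function, and let $h=f/(1-\Phi)$.

Given column prices $v\in\mathbb R^n$ with $v_n=0$, define for $u\in\mathbb R$ and for a nonempty set $J$ of columns
$$\Lambda(u)=\sum_{j=1}^n\int_{-\infty}^{u+v_j}h,\qquad I(J)=\int_{\mathbb R}\prod_{j\in J}h(u+v_j)\,e^{-\Lambda(u)}\,du .$$
Note that $e^{-\Lambda(u)}=\prod_j(1-\Phi(u+v_j))$. Hence $\pi_j=I(\{j\})$ is the probability that an independent Gaussian row attains $\min_k(g_k-v_k)$ at $j$. We call $\pi(J)=\sum_{j\in J}\pi_j$ the *mass* of $J$, and write $I(j,k)$ for $I(\{j,k\})$.

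A pair consisting of $v$ and a spanning tree on the columns is *admissible* if the edges of the tree are labelled by the rows $1,\dots,n-1$ and each of these rows $i$ attains $u_i=\min_k(g_{ik}-v_k)$ at both ends of its edge.

**Lemma 2.** *Almost surely there is exactly one admissible pair, and it has the following distribution.*

(i) *The vector $\pi$ is uniform on the standard simplex.*

(ii) *Given $v$, a labelled tree has probability proportional to the product of $I(j,k)$ over its edges.*

(iii) *Given the pair, the rows are independent. For a row $i$ with ends $j,k$, the density of $u_i$ is proportional to $h(u+v_j)h(u+v_k)e^{-\Lambda(u)}$. Given $u_i$, its other entries are independent Gaussians conditioned on $g_{il}\geqq u_i+v_l$.*

**Proof.** Consider the transportation problem with supply $n$ at each of the first $n-1$ rows and demand $n-1$ at each column. An optimal basis has $2n-2$ entries and at least two in each row, hence exactly two. With its dual solution it gives an admissible pair.

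For a fixed labelled tree, the map from $(u_1,\dots,u_{n-1},v_1,\dots,v_{n-1})$ to the $2n-2$ entries $u_i+v_j$ of the tree is unimodular. Integrating out the other entries leaves the factor $h(u_i+v_j)h(u_i+v_k)e^{-\Lambda(u_i)}$ for a row with ends $j,k$. So the expected number of admissible pairs with $v$ in a set $E$ is
$$(n-1)!\int_E\ \sum_{\text{trees}}\ \prod_{\{j,k\}\text{ an edge}}I(j,k)\,dv,\tag{6}$$
where the sum is over spanning trees without row labels.

We have $\partial\pi_j/\partial v_k=-I(j,k)$ for $k\neq j$, and $\sum_j\pi_j=1$. The Jacobian matrix of $v\mapsto(\pi_1,\dots,\pi_{n-1})$ is thus a weighted Laplacian with one row and column removed. It is positive definite, so the map is injective. By the matrix-tree theorem its determinant is the integrand of (6).

Consequently (6) is $(n-1)!$ times the volume of the image of $E$, which is at most one. Since an admissible pair always exists, it is almost surely unique, and the formulas above describe its distribution. □

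Row $n$ is independent of the admissible pair. Let $r$ be the column at which it attains $u_n=\min_k(g_{nk}-v_k)$. Root the tree at $r$ and write $\varphi(j)$ for the parent of $j$. Assign the row on the edge $\{j,\varphi(j)\}$ to $j$, and assign row $n$ to $r$. By complementary slackness this is the optimal assignment $x^0$.

From now on each row is named after its column in $x^0$. The reduced costs $\rho(j,k)=g_{jk}-u_j-v_k$ are nonnegative, and $\rho(j,j)=\rho(j,\varphi(j))=0$. Almost surely all the others are positive. An assignment is a permutation $\sigma$ of the columns, and its depth is $\rho(\sigma)=\sum_j\rho(j,\sigma(j))$.

Given $v$ and $r$, put
$$P(j,k)=\frac{I(j,k)}{\sum_{l\neq j}I(j,l)}\quad(k\neq j),\qquad P(j,j)=0 .$$
In the *free model* the values $\varphi(j)$, $j\neq r$, are drawn independently from $P(j,\cdot)$. The rows are then completed as in Lemma 2(iii), and row $r$ is conditioned to attain its minimum at $r$. In this model all rows are independent. The true distribution is the free model conditioned on the event $\mathcal T$ that $\varphi$ has no cycle.

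By Lemma 2(i), $\pi$ is a normalized vector of independent exponential variables. Hence w.h.p.
$$n^{-K}\leqq\pi_j\leqq\frac{\log^2n}{n}\quad\text{for all }j,\qquad\sum_j\pi_j^2\leqq\frac3n.\tag{7}$$

**Lemma 3.** *Suppose that (7) holds. Then the free model has the following properties.*

(i) *$c\pi_k\leqq P(j,k)\leqq K\pi_k$ for $k\neq j$.*

(ii) *Given $\varphi(j)$, let $k_1,\dots,k_s$ be distinct columns other than $j$ and $\varphi(j)$, with $1\leqq s\leqq\log^2n$. The joint density of the $\rho(j,k_i)$ on $[0,1/\ell]^s$ is at most $(Ks)^{Ks}\prod_i\ell\pi_{k_i}$. For $j=r$ the same holds without reference to $\varphi(j)$.*

(iii) *Let $j\neq r$, $j\notin J$ and $t\leqq1/\ell$. Given $\varphi(j)$, the probability that $\rho(j,k)\leqq t$ for some $k\in J$ is at least $c\,\ell t\,\pi(J)$.*

(iv) *$\Pr(\mathcal T)\geqq n^{-K}$.*

**Proof.** The normal hazard rate satisfies $0<h'<1$ and $(\log h)'(x)=h(x)-x$. Thus $h$ is increasing and log-concave, and $|x|\leqq(\log h)'(x)\leqq|x|+1$ for $x\leqq0$.

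Define $u^*$ by $\Lambda(u^*)=1$, and put $x_j=u^*+v_j$ and $h_j=h(x_j)$. Integration over $u\leqq u^*$ gives $\pi_j\geqq\Phi(x_j)/e$. By (7), $x_j\leqq-\ell$.

Since $(\log h)'\geqq\ell/2$ on $(-\infty,-\ell/2]$, we get $\Lambda(u^*+y/\ell)\geqq e^{y/2}$ for $0\leqq y\leqq\ell^2/2$. By convexity of $\Lambda$,
$$\Lambda(u^*+y/\ell)\geqq\min\{e^{y/2},n^{1/5}y\}\qquad\text{for all }y\geqq0.\tag{8}$$
Now $\pi_j\leqq e^{-\Lambda(u^*+1)}+\Phi(x_j+1)$. By (8) the first term is smaller than any power of $1/n$, so (7) gives $x_j\geqq-K\ell$. It follows that
$$h(x_j+y/\ell)\leqq h_j\max\{e^y,e^{Ky}\}\ \text{ for all }y,\qquad h(x_j+y/\ell)\geqq ch_j\ \text{ for }y\geqq-1 .$$
Substitute $u=u^*+y/\ell$ in $I(J)$. For $1\leqq s=|J|\leqq2\log^2n$ we obtain
$$c^s\ell^{-1}\prod_{j\in J}h_j\ \leqq\ I(J)\ \leqq\ (Ks)^{Ks}\ell^{-1}\prod_{j\in J}h_j.\tag{9}$$
The lower bound comes from $-1\leqq y\leqq0$. The upper bound uses (8) and $\int_0^\infty e^{Ksy-e^{y/2}}dy\leqq(K's)^{K's}$. It remains valid if arguments of $h$ are increased by $1/\ell$.

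(i) By (9), up to constant factors $h_j$ equals $\ell\pi_j$, and $I(j,k)$ equals $\ell\pi_j\pi_k$. The claim follows since $\sum_{l\neq j}\pi_l\geqq1/2$.

(ii) Given $u_j$, the density of $\rho(j,k)$ at $y\in[0,1/\ell]$ is
$$\frac{f(u_j+v_k+y)}{1-\Phi(u_j+v_k)}\leqq h(u_j+v_k+1/\ell).$$
Integrate the product of these bounds over $u_j$ and apply (9).

(iii) We may assume $\varphi(j)\notin J$. By the proof of (9), $u_j\geqq u^*-1/\ell$ with probability at least $c$. Given such a value, all $\rho(j,k)$ with $k\in J$ exceed $t$ with probability at most $\exp(-t\sum_{k\in J}h(u_j+v_k))\leqq e^{-c\ell t\pi(J)}$.

(iv) The chain $P$ is reversible. Its stationary distribution $\mu$ is within constant factors of $\pi$. Let $1,\theta_2,\dots,\theta_n$ be its eigenvalues.

By the matrix-tree theorem, $\Pr(\mathcal T)$ is the principal minor of $\mathrm{Id}-P$ that omits $r$. These minors are proportional to $\mu$ and sum to $\prod_{i\geqq2}(1-\theta_i)$. Hence $\Pr(\mathcal T)=\mu_r\prod_{i\geqq2}(1-\theta_i)$.

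We have $\mu_jP(j,k)\geqq c\mu_j\mu_k$ for $j\neq k$, so comparison of Dirichlet forms gives $\theta_i\leqq1-c$. Moreover,
$$\sum_{i\geqq2}\theta_i=-1,\qquad\sum_{i\geqq2}\theta_i^2\leqq\sum_{j,k}P(j,k)P(k,j)\leqq K.$$
Since $\log(1-\theta)\geqq-\theta-K\theta^2$ on $[-1,1-c]$, we conclude that $\Pr(\mathcal T)\geqq c\pi_r$. □

By (iv), an event that holds w.h.p. in the free model, uniformly under (7), also holds w.h.p. for the assignment problem.

## 6. Bands of the assignment problem

Put $\tau=\log n/\sqrt n$ and let $B(t)$ be the set of assignments of depth at most $t$. Let $\operatorname{dist}(x,x')=\|x-x'\|^2/2$ be the number of rows in which two assignments differ. We regard a permutation $\sigma$ as a set of disjoint directed cycles without loops, and $|\sigma|$ is its number of arcs. All probabilities are computed in the free model, assuming (7).

Call a column *light* if $\pi_k<\eta_0/n$. The light columns have mass at most $\eta_0$. By Lemma 3(i), a step of $P$ reaches one with probability at most $K\eta_0$. We fix $\eta_0$ so that this bound is at most $1/100$.

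The first result says that bands of depth $O(\tau)$ are small.

**Proposition 3.** *For every constant $\kappa$, w.h.p. $|B(\kappa\tau)|\leqq n^K$, and $\operatorname{dist}(x,x^0)\leqq K\sqrt{n\log n}$ for all $x\in B(\kappa\tau)$.*

**Proof.** Let $t=\kappa\tau\leqq1/\ell$. By Lemma 3(i)–(ii), for $k\neq j$,
$$\mathbb E\big[e^{-\sqrt n\rho(j,k)};\ \rho(j,k)\leqq t\big]\leqq(1+K\ell/\sqrt n)\,P(j,k).\tag{10}$$
Let $a(\sigma)$ be the product of the right-hand sides over the arcs of $\sigma$. Since the rows are independent, $\Pr(\rho(\sigma)\leqq t)\leqq n^\kappa a(\sigma)$. It suffices to prove
$$\sum_{|\sigma|=s}a(\sigma)\leqq n^Ke^{-cs^2/n},\tag{11}$$
because both claims then follow from Markov's inequality.

A permutation with $q$ cycles, of lengths $k_1,\dots,k_q$, can be written in $q!\,k_1\cdots k_q$ ways as an ordered list of cycles with starting points. Fix the list of lengths. Bound the probability of the arc that closes each cycle by $K\pi_j$, where $j$ is the starting point.

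The sum of the products $\prod P(j,\sigma(j))$ over all such lists of cycles is then at most $K^q$ times the probability that a random sequence of $s$ columns has no repetition. In this sequence the starting points are drawn from $\pi$, and all other columns by a step of $P$.

Except with probability $Ke^{-cs}$, at least half of the first $\lfloor s/2\rfloor$ columns are not light. If they are also distinct, each later column repeats one of them with conditional probability at least $c(s-8)/n$. So there is no repetition with probability at most $Ke^{-cs^2/n}$. Summing over the lengths gives
$$\sum_{|\sigma|=s}\ \prod_{j:\sigma(j)\neq j}P(j,\sigma(j))\leqq Ke^{-cs^2/n}\sum_{q\geqq0}\frac1{q!}\Big(K\sum_{k\leqq n}\frac1k\Big)^q\leqq n^{K'}e^{-cs^2/n}.$$
Finally $K\ell s/\sqrt n\leqq cs^2/(2n)+K''\log n$, which proves (11). □

The second result says that these bands are nevertheless wide enough for Proposition 2.

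**Proposition 4.** *For every constant $\Gamma$ there is $\kappa$ such that w.h.p. there are $S\subset B(\kappa\tau)$ and $R\in[(n\log n)^{1/4},n]$ with $\|x-x^0\|\leqq R$ on $S$ and $w(S)\geqq\Gamma R\sqrt{\log n}$.*

**Proof.** We use constants $M,\eta,D,\beta$, chosen in this order, with $\eta$ small and the others large. Put
$$N=\lceil\beta\log n\rceil,\qquad L=3\lfloor\eta\sqrt{n/N}\rfloor,\qquad L'=\lfloor L/\sqrt D\rfloor .$$
For large $n$ we have $\eta^2n\leqq NL^2\leqq9\eta^2n$.

Initially only $r$ is visited. A *walk of $s$ steps* starts at an unvisited column, follows $\varphi$, and marks its columns as visited. It stops early if it reaches a column already visited, or if the mass it has marked exceeds $Ms/n$. We use $s\in\{L,L'\}$, so by (7) a walk marks mass at most $(M+1)s/n$.

Each step reveals a new value of $\varphi$. The expected mass it marks is at most $K\sum_k\pi_k^2\leqq3K/n$. Therefore, if the total visited mass stays below $\mu$, a walk stops early with conditional probability at most
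$$Ks\mu+K/M.\tag{12}$$

*Step 1: paths of zero cost.* Perform $2N$ walks of $L$ steps. Here $L\mu\leqq KM\eta^2$, so (12) can be made at most $1/10$. Divide the $L$ columns reached by a completed walk into thirds.

By Markov's inequality, more than half of the first $L/3$ steps reach light columns with probability at most $1/50$. So with conditional probability at least $3/4$ a walk is completed and its first third has mass at least $cL/n$. Except with probability $e^{-cN}$ we obtain $N$ such walks, which we call *paths*.

*Step 2: connections.* Divide the last third of each path into $D$ blocks of at least $L/(4D)$ columns. Put $\theta=K_1D/(\ell L)$. For each block in turn, look for an arc of reduced cost at most $\theta$ from the block to an unvisited column.

The unvisited columns have mass at least $1/2$, and nothing but $\varphi$ has been revealed about the rows of the block. By Lemma 3(iii) such an arc exists with conditional probability at least $1/2$, if $K_1$ is large. In that case start a walk of $L'$ steps at its head.

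The visited mass is at most $\mu=(M+1)((2N+1)L+NDL')/n$. Thus $L'\mu\leqq KM\eta^2$, with $K$ independent of $D$. By (12) the walk makes at least $L'/2$ steps in expectation.

Each step hits the first third of a given path with conditional probability at least $cL/n$, and this ends the walk. We then say that the path of the block is *connected* to that path. So a block yields a connection to any given path with conditional probability at least
$$cLL'/n\geqq c'\eta^2/(N\sqrt D),$$
and these events are disjoint for different paths.

Let $k=\lceil N/100\rceil$. For two disjoint sets of $k$ paths, the probability that there is no connection from the first to the second is at most $\exp(-c\eta^2\sqrt D\,N)$. This is at most $8^{-N}$ for large $D$. Except with probability $2^{-N}$, every such pair of sets therefore has a connection. For large $\beta$, Steps 1 and 2 succeed w.h.p.

*Step 3: cycles.* Every set $\mathcal I$ of at least $N/8$ paths contains a cycle of connections through at least $N/20$ of them. To see this we use the depth-first search argument of [25].

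At some moment of a search in $\mathcal I$, the finished and the unreached vertices are equally many. No connection leads from the former to the latter, so there are fewer than $k$ of each. The stack is then a directed path on at least $|\mathcal I|-2k$ vertices. A connection from its last $k$ to its first $k$ vertices closes a cycle on at least $|\mathcal I|-4k\geqq N/20$ vertices.

A cycle of connections gives a simple cycle of columns, since the walks mark disjoint sets of columns. For each of its paths it contains the whole middle third, has at most $2L$ arcs, and has reduced cost at most $\theta$.

Let $S$ consist of $x^0$ and the assignments defined by these cycles. Their depth is at most $N\theta\leqq\kappa\tau$ for a constant $\kappa$. They are within $R=2\sqrt{NL}$ of $x^0$, and $R^4\geqq16\eta^2Nn\geqq n\log n$ for large $\beta$.

*Step 4: the width.* Let $\xi$ be an independent Gaussian matrix. For each path let $\zeta$ be the sum of $\xi_{j,\varphi(j)}-\xi_{j,j}$ over its middle third. These sums are independent, with variance $2L/3$.

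Let $\mathcal I$ be the set of paths with $\zeta\geqq\sqrt{2L/3}$. Since $1-\Phi(1)>1/8$, we have $|\mathcal I|\geqq N/8$ with probability at least $1/2$. In that case choose a cycle from Step 3 as a function of $\mathcal I$, and otherwise choose $x^0$. The entries of $\xi$ in the remaining rows are independent of this choice. Hence
$$w(S)\geqq\frac12\cdot\frac N{20}\sqrt{2L/3}\geqq\frac{R\sqrt N}{100},$$
which proves the claim for large $\beta$. □

The third result is needed only for the upper bound on $|Y_N|$. It says that the solutions in a band are well separated.

**Proposition 5.** *For every constant $\kappa$ there is a constant $b$ such that, with $\Delta=\sqrt n/(\log n)^b$, w.h.p. every $x\in B(\kappa\tau)$ has at most $n^{1/4}$ solutions $x'\in B(\kappa\tau)$ with $\operatorname{dist}(x,x')\leqq\Delta$.*

**Proof.** Let $t=\kappa\tau$ and $b\geqq2$. The constants $K$ below do not depend on $b$. Call an arc *cheap* if its reduced cost is at most $t$.

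An *extension* of a digraph $Q$ on a set of columns adds at most $2\Delta$ cheap arcs, in one of two ways.

- It adds a directed path, possibly closed, whose ends belong to $Q$ and whose arcs and inner vertices do not.
- It adds a directed cycle disjoint from $Q$, with one *marked* arc of positive reduced cost. This arc counts as its first arc.

Put $q=\lfloor(\log n)/4\rfloor$. We claim that w.h.p. no permutation $\sigma_0$ with $\rho(\sigma_0)\leqq t$ and $|\sigma_0|\leqq K\sqrt{n\log n}$ admits $q$ successive extensions.

Consider a candidate configuration. It has at most $\sqrt n\log n$ vertices. Each vertex has its *own* outgoing arc, which comes from $\sigma_0$ or from the extension that introduced the vertex. All remaining arcs are first arcs of paths.

At most one arc leaving $j$ has reduced cost zero. So by Lemma 3(i)–(ii), $s$ given arcs $(j,k_i)$ with $2\leqq s\leqq q+1$ are all cheap with probability at most
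$$\big((\log n)^K\ell t\big)^{s-1}\prod_i\pi_{k_i}.$$
Together with (10) and the independence of the rows, this bounds the probability of the configuration by $n^\kappa a(\sigma_0)$ times the product of the following weights of the added arcs $(j,k)$:

- $(1+K\ell t)P(j,k)$ for an unmarked own arc;
- $K\ell t\,\pi_k$ for a marked arc;
- $(\log n)^K\pi_k/\sqrt n$ for the first arc of a path, if the own arc of $j$ is unmarked;
- $(\log n)^K\pi_k$ for the first arc of a path, if the own arc of $j$ is marked.

We sum these weights over the last extension of a digraph $Q$, using $(1+K\ell t)^{2\Delta}\leqq2$.

For a path of given length, the sum over its starting vertex contributes at most $(\log n)^K$, since there are at most $q$ marked arcs. The remaining vertices contribute at most $K$ times the mass of $Q$, because the path must end in $Q$. By (7) this is at most $(\log n)^K/\sqrt n$.

For a cycle of given length, summing from the head of the marked arc gives at most $K\ell t$.

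There are at most $2\Delta$ lengths, so one extension contributes a factor of at most $(\log n)^{K-b}$. Repeating this and using (11), we bound the expected number of configurations by $n^K(\log n)^{(K-b)q}$. For large $b$ this is smaller than any power of $1/n$, which proves the claim.

Assume now that the claim, Proposition 3 and $\mathcal T$ hold. On $\mathcal T$ every cycle has an arc of positive reduced cost. Let $\sigma\in B(t)$, and let $\sigma_0$ consist of its cycles with more than $2\Delta$ arcs. Add the other cycles of $\sigma$ as extensions, and continue to extend for as long as possible. We obtain a digraph $Q\supset\sigma$ after fewer than $q$ extensions.

Every $\sigma'\in B(t)$ within distance $\Delta$ of $\sigma$ is contained in $Q$. Otherwise one of its cycles has between 1 and $\Delta$ arcs outside $Q$, and this cycle or a part of it is a further extension.

Suppose that two such permutations agree on the first arc of every extension. The difference of their incidence vectors is a circulation on $Q$. By flow conservation it vanishes on the last extension, then on the previous one, and so on. It is therefore supported on $\sigma_0$ and constant on each of its cycles. The two permutations differ in at most $2\Delta$ rows, so they are equal. Hence there are at most $2^q\leqq n^{1/4}$ of them. □

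## 7. Running time and number of nondominated points

We return to $p$ objectives. For every $\nu\in\mathcal N$ the matrix $g=C^T\nu$ is Gaussian, so the results of Section 6 hold w.h.p. for all of these weighted sums simultaneously.

**Proof of Theorem 1(i)–(ii).** Proposition 3 with $\kappa=1$ gives condition (a) of Proposition 2 for every $R\geqq(n\log n)^{1/4}$. Proposition 4 then gives condition (b) with $t=O(\tau)$. Hence, w.h.p., a number $T=K\tau$ is sufficient for all nonnegative unit vectors.

Given $\bar y\in\operatorname{conv}Y$, choose a nondominated point $q\leqq\bar y$ of $\operatorname{conv}Y$. It has depth zero for some nonnegative unit vector $\lambda$. So there is $y\in Y$ with $y<q+T\lambda\leqq\bar y+T\mathbf 1$. This proves (i).

By Proposition 1 and (4), all ranked solutions and all efficient solutions lie in the bands $B_\nu(2T)$, $\nu\in\mathcal N$. By Proposition 3 these bands have polynomial size. Thus $|Y_N|$, $|H|$, $|U|$ and the number of iterations are polynomially bounded. With the costs recalled in Section 2, this proves (ii). □

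**Proof of Theorem 1(iii).** Let $W=-\mathbb E\min_{x\in X}g^Tx$ for a Gaussian matrix $g$. A union bound and the greedy assignment show that $W$ has order $n\sqrt{\log n}$.

The minimum is a $\sqrt n$-Lipschitz function of $g$. By Gaussian concentration on $\mathcal N$ and (3), w.h.p. $\min_x\lambda^Tz(x)=-(1+o(1))W$ uniformly over all unit vectors $\lambda$. So $\operatorname{conv}Y$ lies between two balls centred at the origin with radii $(1\pm o(1))W$.

*Lower bound.* At a boundary point $q$ of $\operatorname{conv}Y$, every inner unit normal is $\lambda=-q/\|q\|+o(1)$. Consider the points $q$ for which $-q/\|q\|$ lies in a small fixed cap around $\mathbf 1/\sqrt p$. For them all entries of $\lambda$ are at least $1/(2\sqrt p)$.

There is $y\in Y_N$ with $y<q+T\lambda$. The vector $q+T\lambda-y$ is positive, and its product with $\lambda$ is at most $T$. Hence $\|y-q\|\leqq KT$.

Projection onto the ball of radius $W/2$ is nonexpansive and maps these points $q$ onto a cap of fixed angle. That cap is therefore covered by $|Y_N|$ balls of radius $KT$, and
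$$|Y_N|\geqq c(W/T)^{p-1}\geqq c'\big(n^{3/2}/\sqrt{\log n}\big)^{p-1}.$$

*Upper bound.* Take $\Delta$ from Proposition 5 for bands of depth $3T$. We first show that, w.h.p., every efficient $x$ has only a bounded number of solutions $x'$ with
$$\operatorname{dist}(x,x')\leqq\Delta\quad\text{and}\quad\|z(x')-z(x)\|\leqq n^{-1/2}.\tag{13}$$
If $x\in B_\nu(2T)$, all such $x'$ lie in $B_\nu(3T)$. Condition on $C^T\nu$ and take a unit vector $\nu'\perp\nu$. Then $g'=C^T\nu'$ is still Gaussian.

For $s$ linearly independent integer vectors $x^i-x$, the Gram determinant is at least one. So the values $g'^T(x^i-x)$ all lie in $[-n^{-1/2},n^{-1/2}]$ with probability at most $(2n^{-1/2})^s$. By Propositions 3 and 5 there are at most $n^{K+s/4}$ choices of $\nu,x,x^1,\dots,x^s$.

For a large constant $s$, w.h.p. none of these events occurs. The solutions satisfying (13) then lie in an affine space of dimension less than $s$, which contains at most $2^s$ binary points.

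Now put $g=C^T\mathbf 1/\sqrt p$ and condition on the projection of $C$ onto $\mathbf 1^\perp$, which is independent of $g$. Partition $\mathbf 1^\perp$ into cubes of side $\varepsilon=\Delta/(4pW)$. Let $X_Q$ be the set of solutions whose outcomes project into the cube $Q$. W.h.p. $\|z(x)\|\leqq2W$ for all $x$, so only $O((W/\varepsilon)^{p-1})$ fixed cubes have to be considered.

Call $x\in X_Q$ *stable* if
$$g^Tx'>g^Tx-\frac{\operatorname{dist}(x,x')}{2W}\qquad\text{for all }x'\in X_Q\setminus\{x\}.$$
Since $\operatorname{dist}(x,x')=x^T(x-x')$, this means that $x$ is the unique minimizer over $X_Q$ for the costs $g-x/(2W)$. Apply Lemma 1 with $N=1$ and $a_x=x/(2W)$. The expected number of stable solutions in $X_Q$ with $|g^Tx|\leqq2W$ is at most $e^4$.

An efficient $x\in X_Q$ satisfies $g^Tx\leqq\min_{x'\in X_Q}g^Tx'+p\varepsilon$, since otherwise the minimizer dominates it. Starting from $x$, move repeatedly to a solution that violates the stability inequality. Each move lowers the cost by at least the distance moved, divided by $2W$. So we arrive at a stable solution within distance $2Wp\varepsilon=\Delta/2$.

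Two efficient solutions that lead to the same stable solution satisfy (13), because their outcomes differ by at most $2p\varepsilon\leqq n^{-1/2}$. Thus $|Y_N|$ is at most a constant times the number of stable solutions. By Markov's inequality, with probability tending to one,
$$|Y_N|\leqq(\log n)(W/\varepsilon)^{p-1}\leqq n^{3(p-1)/2}(\log n)^K.\qquad\square$$

The argument for the lower bound works for any value of the rounding loss. Together with the upper bound, it shows that the order $\log n/\sqrt n$ in Theorem 1(i) cannot be improved by more than a power of $\log n$.

For $p=3$, Theorem 1(iii) gives cubic growth of $|Y_N|$. Table 1 compares this with the instances of size at least 20 in [3]. Their costs are uniform on $\{0,\dots,20\}$, so they are not covered by the theorem, and the agreement is only an observation.

**Table 1.** Numbers of nondominated points reported in [3] for three objectives.

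| $n$ | 20 | 25 | 30 | 35 | 40 | 45 | 50 |
|---|---|---|---|---|---|---|---|
| $\lvert Y_N\rvert$ | 1942 | 3750 | 5195 | 10498 | 14733 | 23941 | 29193 |
| $\lvert Y_N\rvert/n^3$ | 0.24 | 0.24 | 0.19 | 0.24 | 0.23 | 0.26 | 0.23 |

## 8. Conclusion

For Gaussian costs and any fixed number of objectives, ranking within the slimmest band solves the multi-objective assignment problem in polynomial time with high probability. At depth $O(\log n/\sqrt n)$ a band still contains only polynomially many assignments, but these are already dense enough to close the search area. The same scale determines the number of nondominated points. For general binary programmes the method is subexponential with high probability, and for two objectives the power $1/2$ of $m$ in the exponent is best possible.

We have not optimized the degree of the polynomial. The proofs use the independence of orthogonal weighted sums of Gaussian objectives, and they do not cover uniform costs. For $p\geqq3$ they also do not cover the rule of [3] that keeps one hyperplane during a whole exploration. Both cases remain open.
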